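# Private Whole-Genome Sequencing: Hiding Correlated Markers in Discrete Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A person can hide her DNA from a sequencing laboratory by mixing her sample with those of $K$ "noise individuals" whose genomes she knows. Earlier analyses treat one marker or independent markers. We study $n$ binary markers with an arbitrary joint distribution, and measure leakage by mutual information. For every fixed distribution, we determine the exponent at which the optimal leakage decays in $K$ to within a factor of five. If every marker has average conditional variance at least $v>0$ given all the others, we show that random mixing proportions leak $O(nK^{3/2}(1-2v)^{K/3})$ nats, whatever the dependence. For fixed $v$, it follows that $\Theta(\log n)$ noise individuals are necessary and sufficient to hide the whole genome, while equal proportions need $\Omega(n)$. It is not enough for each marker to be unpredictable from the preceding markers. Under that assumption, the worst-case number of noise individuals is $n$ with exact readout and $\sqrt n$ with small uniform readout noise, both up to logarithmic factors.

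## I. Introduction

A laboratory that sequences a DNA sample sees the genome before its owner does. Any protection from the laboratory must therefore be applied to the physical sample. Gholami, Maddah-Ali and Motahari [2], [3] proposed mixing it with samples whose content is known to the owner, Alice, but not to the lab. Alice later subtracts their contribution.

Mazooji, Dong and Shomorony [1] asked how the mixing proportions should be chosen. They studied a single site and left correlated sites as an open direction. The extension matters because one mixture is sequenced at all sites at once, and these sites are in linkage disequilibrium. The lab can use the data at some sites to cancel the noise at others.

We study the problem for an arbitrary population. Alice's genome $X$ and the noise genomes $Z_1,\dots,Z_K$ are independent samples from a distribution $P$ on $\{0,1\}^n$. The optimal leakage is

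$$I_K=\inf_{\alpha>0} I\Big(X;\ \alpha_0X+\sum_{i=1}^K\alpha_iZ_i\Big).\tag{1}$$

We first define an explicit parameter $\lambda<1$ from the Rényi entropies of the linear projections of $P$. For every fixed $P$, we show that as $K\to\infty$,

$$\lambda^{2K+o(K)}\le I_K\le\lambda^{2K/5-o(K)}.$$

Our main result concerns the regime in which $n$ is much larger than $K$. Let $v$ be the smallest mean squared error with which a site can be imputed from all the other sites. With no other assumption on the dependence,

$$I_K\le Cn\,K^{3/2}(1-2v)^{K/3}.$$

One might expect a positive entropy per site to give the same conclusion. It does not, and the answer then depends on whether the readout is exact. The table shows how many noise individuals are needed to bring the total leakage below a fixed constant.

| Average conditional variance of each site | Exact readout | Fixed small uniform readout noise |
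|---|---|---|
| At least a positive constant, given all other sites | $\Theta(\log n)$ | $\Theta(\log n)$ |
| At least $1/12$, given the preceding sites | $\tilde\Theta(n)$ | $\tilde\Theta(\sqrt n)$ |

The first row holds for every population in its class. The second gives the worst case over its class, and $\tilde\Theta$ hides logarithmic factors.

## II. Problem Setting and Preliminaries

Write $Z_\alpha=\sum_{i=1}^K\alpha_iZ_i$ and $Y=\alpha_0X+Z_\alpha$. The lab knows $P$ and $\alpha$. We assume that no site is constant.

In the *exact* model the lab observes $Y$, as in [1]. In the *noisy* model it observes $Y^\sigma=Y+\sigma\alpha_0W$, where $W$ is independent and uniform on $[0,1)^n$, and $0<\sigma\le1$. Alice recovers $X$ without error in both models. Let $I_K^\sigma\le I_K$ be the optimal leakage in the noisy model. Let $K_\delta$ and $K_\delta^\sigma$ be the least $K$ for which $I_K\le\delta$ and $I_K^\sigma\le\delta$, respectively.

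We use two measures of unpredictability:

$$v=\min_s\mathbb E\operatorname{Var}(X_s\mid X_t,\ t\ne s),\qquad u=\min_s\mathbb E\operatorname{Var}(X_s\mid X_t,\ t<s).$$

They satisfy $v\le u\le1/4$.

Sites that determine one another must be treated together. Fix a partition of the sites into blocks. For a block $B$, let $\mathcal X_B$ be the support of $X_B$, let $\Delta_B=\mathcal X_B-\mathcal X_B$, and let $d$ be the dimension of the span of $\Delta_B$. Let $\mathcal V_B$ be the finite family of subspaces of dimension less than $d$ that are spanned by subsets of $\Delta_B$, including $\{0\}$. For $V\in\mathcal V_B$ put $k(V)=d-\dim V$. Define

$$\lambda=\max_B\ \max_{V\in\mathcal V_B}\ \mathbb E\sum_{\text{cosets }c\text{ of }V}\Pr(X_B\in c\mid X_{B^c})^{1+1/k(V)}.\tag{2}$$

The lab can always reduce its observation modulo $V$. The quantity $\log(1/\lambda)$ measures the entropy per dimension that survives the most damaging such reduction.

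For the partition into single sites, $\lambda=1-2v$. For the partition with one block there is no conditioning, and $\lambda<1$. In every case $\lambda\ge1/2$. To see this, let $V$ be spanned by the differences that vanish at a given site of $B$. Then $\mathcal X_B$ meets exactly two cosets of $V$.

For independent random vectors $A$ and $N$, let $\ell(A,N)=I(A;A+N)$ be the leakage of $A$ under the noise $N$.

**Lemma 1.** *Let $A,A',N,N'$ be independent, with $A$ and $A'$ finitely valued. Let $S_m$ be a sum of $m$ further independent copies of $A$. Then*

$$\ell(A,N+N')\le\ell(A,N),\tag{3}$$

$$\ell(A,N)\le\ell(A+A',N)=\ell(A,A'+N)+\ell(A',N),\tag{4}$$

$$m\,\ell(A,S_m+N)\le\ell(S_m,N)\le m\,\ell(A,N).\tag{5}$$

*If $S_m+N$ determines $S_m$, then also*

$$m\,\ell(A,A'+N)\ge H(S_m)-H(A').\tag{6}$$

*Proof:* Inequality (3) is data processing. The identity in (4) is the chain rule for $I(A,A';A+A'+N)$, and exchanging $A$ and $A'$ gives the inequality. Iterating the identity gives $\ell(S_m,N)=\sum_{j=0}^{m-1}\ell(A,S_j+N)$. The terms are nonincreasing by (3), which proves (5). Finally, $H(S_m)=\ell(S_m,N)\le\ell(S_m,A'+N)+H(A')$ by (4), so (6) follows from (5). ∎

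By (3) and (4), $\ell$ is subadditive in its first argument. By (3), $I_K$ and $I_K^\sigma$ are nonincreasing in $K$. Taking $N=0$ in (5) shows that equal proportions give, for every population,

$$I_K\le n\log(K+1)/K.\tag{7}$$

**Notation:** Logarithms are natural, $[L]=\{1,\dots,L\}$, and $h$ denotes differential entropy. Vectors indexed by a block are extended by zero to $\mathbb R^n$. The letters $c$ and $C$ denote positive absolute constants, and $C_w$ denotes a constant depending only on $w$. Their values may change from line to line.

## III. Main Results

Suppose that every block has at most $w$ sites. Choose a positive integer $D=D(w)$ such that, whenever $g_1,\dots,g_d\in\Delta_B$ are linearly independent, every element of $D\Delta_B$ is an integer combination of them. Such a $D$ exists because there are finitely many possible supports. We take $D(1)=1$.

The *random scheme at scale $L\in\mathbb N$* sets $\alpha_0=D$. It draws $\alpha_1,\dots,\alpha_K$ independently, each as a sum of six independent uniform variables on $[L]$. The lab is told the outcome.

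**Theorem 1.** *Consider any population and any partition into blocks of at most $w$ sites. If $L\le2\lambda^{-K/3}$, the random scheme satisfies*

$$\mathbb E_\alpha\,I(X;Y)\le C_w\,n\,K^{w/2}\,\frac{\log(2KL)}{L}.\tag{8}$$

*In particular,*

$$I_K\le C_w\,n\,K^{1+w/2}\lambda^{K/3}.\tag{9}$$

*If the blocks are independent, then for $L\le2\lambda^{-K/5}$ the denominator in (8) can be replaced by $L^2$, and the exponent $K/3$ in (9) can be replaced by $2K/5$.*

Bounds (8) and (9) allow any dependence between blocks, of any range. The proof also shows that (8) holds with $I(X;Y)$ replaced by its maximum over all distributions of Alice's genome on $\prod_B\mathcal X_B$.

**Theorem 2.** *The following hold for every population and every $\alpha>0$.*

*(a) Let $\lambda$ be computed for the partition with one block, and let $P_{\min}$ be the smallest nonzero value of $P$. Then $I(X;Y)\ge P_{\min}\lambda^{2K}$.*

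*(b) For $0<\sigma\le1$,*

$$I(X;Y)\ge I(X;Y^\sigma)\ge\frac{nu}2\,e^{-2H(Z_\alpha)/n}.$$

*If $\alpha_1=\dots=\alpha_K$, the right-hand side is at least $nu/(12K)$.*

Applying Theorems 1 and 2(a) to a single block characterizes the leakage exponent of every population up to an absolute factor.

**Corollary 1.** *For every fixed population, with $\lambda$ computed for one block,*

$$\frac25\log\frac1\lambda\le\liminf_{K\to\infty}\frac1K\log\frac1{I_K}\le\limsup_{K\to\infty}\frac1K\log\frac1{I_K}\le2\log\frac1\lambda.$$

For example, take two sites, each of frequency $1/2$, that differ with a small probability $r>0$. Each site alone has exponent $\log2$ [1]. Taking $V$ to be spanned by $(1,1)$ gives $\lambda\ge(1-r)^2$, so the exponent of the pair is $O(r)$.

We next let the number of sites grow.

**Corollary 2.** *Fix $\delta>0$ and let $n\to\infty$.*

*(a) If $v$ is bounded away from zero and $\bar H=H(X)/n$, then*

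$$(1-o(1))\frac{\log n}{2\bar H}\le K_\delta^\sigma\le K_\delta\le(1+o(1))\frac{3\log n}{2v}.$$

*(b) Let $K_\delta(n,p)$ be the largest $K_\delta$ among populations with $\Pr(X_s=1\mid X_t,\ t\neq s)\in[p,1-p]$ almost surely for all $s$. The lower and upper limits of $K_\delta(n,p)/\log n$ are both $(1+o(1))/p$ as $p\to0$.*

Part (a) is immediate from (9) and Theorem 2(b), since $H(Z_\alpha)\le KH(X)$. It covers Markov chains with fixed positive transition probabilities. It also covers hidden Markov models with emission probabilities bounded below, such as that of Li and Stephens [4]. Independent $\mathrm{Ber}(p)$ sites attain the threshold in (b). Within that class, dependence therefore costs no additional noise individuals to first order.

A further consequence needs no assumption on the population. It says that hiding every possible genome costs only a logarithmic factor more than weakly hiding a change at one site.

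**Corollary 3.** *Let $K_0$ be the least $K$ for which some mixture makes $Z_\alpha$ and $Z_\alpha+\alpha_0e_s$ differ by at most $1/2$ in total variation, for every site $s$. For $0<\delta\le1/8$, let $K^*$ be the least $K$ for which some mixture leaks at most $\delta$ under every distribution of Alice's genome on $\{0,1\}^n$. Then*

$$K_0\le K^*\le CK_0\log(n/\delta).$$

Finally, we determine what happens when only $u$ is bounded below.

**Theorem 3.** *Let $K\ge2$ and $0<\sigma\le1$.*

*(a) If $n\ge CK\log K$, there is a population with $u\ge1/12$ and $I_K\ge cn/K$.*

*(b) If $n\ge CK\log K$, there is a population with $u\ge1/12$ and $I_K^\sigma\ge cn/(K^2\log K)$.*

*(c) Every population with $u>0$ satisfies*

$$I_K^\sigma\le\frac{Cn\log K\,\log(K/\sigma)}{uK^2}.$$

The lower bounds hold even when the proportions are tuned to the population. Fix $\delta$ and $\sigma$, and consider the populations with $u\ge1/12$. By (a) and (7), the largest $K_\delta$ is $\Omega(n/\log n)$ and $O(n\log n)$. By (b) and (c), the largest $K_\delta^\sigma$ is $\Omega(\sqrt{n/\log n})$ and $O(\sqrt n\log n)$.

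## IV. Connection to Prior Work

The analyses in [2] and [3] assume independent sites and prescribed proportions. For one site, [1] proves a lower bound in terms of geometric noise and compares it numerically with a greedy scheme. It also finds the optimal scheme at frequency $1/2$, and at frequencies that are small enough in terms of $K$. For $n=1$, its lower bound has a better exponent than Theorem 2(a). Our results address the multi-site problem posed there.

It is well known that many markers can expose a member of a DNA mixture [5]. For equal weights, leakage bounds of order dimension divided by $K$ appear in the analysis of secure aggregation, under assumptions on the distribution [6]. Ye, Cho and El Rouayheb [7] hide selected genotypes in a correlated genome, but they do so by altering data that have already been sequenced.

Several of our tools are known. Lemma 1 is a form of the entropy inequality of Kaimanovich and Vershik [8]. Second-moment smoothing with random coefficients is used for subset sums in [9] and for random self-similar measures in [10]. A related result for Gaussian combinations of lattice vectors is [11]. The extraction of a fair bit in Corollary 3 is Mineka's device [12].

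The distinction between one-sided and two-sided unpredictability is studied in [13]. If addition were modulo two, the one-sided condition would suffice, by the argument of Santha and Vazirani [14]. Theorem 3(a) shows that this fails for a physical mixture. The proof of Theorem 3 uses random $\beta$-expansions [15], the Diophantine reduction of Frank and Tardos [16], and a pigeonhole argument over scales of the kind used in [17].

## V. Proof of Theorem 1

We first replace Alice's genome by a larger auxiliary signal with independent blocks. We then hide one block of that signal, while giving the lab the rest of every noise genome.

### A. Removing the dependence in Alice's genome

Let $T_B$ and $T_B'$ be independent and uniform on $\mathcal X_B$. Let $U_B$ be a sum of $m$ independent copies of $T_B-T_B'$, drawn independently for different blocks. Put $U=\sum_BU_B$ and $N=Z_\alpha/D$. By (3) and (4),

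$$I(X;Y)=\ell(X,N)\le\ell(X,U)+\sum_B\ell(U_B,N).$$

Since the blocks of $U$ are independent,

$$\ell(X,U)=H(X+U)-H(U)\le\sum_B\ell(X_B,U_B).$$

The law of $T_B$ dominates $2^{-w}$ times any law on $\mathcal X_B$. Mutual information is nonnegative and concave in the input law, so

$$\ell(X_B,N')\le2^w\ell(T_B,N')\tag{10}$$

for any independent noise $N'$. By (3) and (5), $\ell(T_B,U_B)\le w\log(m+1)/m$. Hence

$$I(X;Y)\le C_w\,n\,\frac{\log(m+1)}m+\sum_B\ell(U_B,N).\tag{11}$$

The right-hand side does not depend on the distribution of Alice's genome.

### B. Hiding one block

The next lemma is proved in the Appendix. We write $\zeta\equiv_V\zeta'$ if $\zeta_i-\zeta_i'\in V$ for all $i$.

**Lemma 2.** *Let $\zeta$ and $\zeta'$ be independent with the same law on $\mathcal X_B^K$. Let $G\subseteq\mathcal X_B^K$ and $1\le m\le L$. For the random scheme,*

$$\mathbb E_\alpha\,\ell\Big(DU_B,\sum_i\alpha_i\zeta_i\Big)\le C_wK^{w/2}\log(2KL)\Big[\frac m{L^2}+\Pr(\zeta\notin G)+\sum_{V\in\mathcal V_B}\sqrt{L^{k(V)}\Pr(\zeta\in G,\ \zeta\equiv_V\zeta')}\Big].$$

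Write $Z_i=\Omega_i+\zeta_i$, where $\zeta_i$ is the part of $Z_i$ in $B$ and $\Omega_i$ is the rest. Revealing $\Omega=(\Omega_1,\dots,\Omega_K)$ can only increase the leakage, so

$$\ell(U_B,N)\le I\Big(U_B;\ DU_B+\sum_i\alpha_i\zeta_i\ \Big|\ \Omega\Big).$$

We apply Lemma 2 conditionally on $\Omega$. Let $\pi_V=\Pr(\zeta'\equiv_V\zeta\mid\Omega,\zeta)$. This is a product of $K$ independent factors, one for each noise individual. By (2),

$$\mathbb E\,\pi_V^{1/k(V)}\le\lambda^K.$$

Let $G$ be the set of $\zeta$ for which $L^{k(V)}\pi_V\le1$ for every $V$. It depends on $\Omega$ but not on $\alpha$. Pointwise,

$$\mathbf 1\{\zeta\notin G\}\le\sum_VL\,\pi_V^{1/k(V)},\qquad \mathbf 1\{\zeta\in G\}\,L^{k(V)}\pi_V\le L\,\pi_V^{1/k(V)}.$$

Averaging over $\Omega$ and using Jensen's inequality gives

$$\mathbb E_\alpha\,\ell(U_B,N)\le C_wK^{w/2}\log(2KL)\Big[\frac m{L^2}+L\lambda^K+\sqrt{L\lambda^K}\Big].\tag{12}$$

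Take $m=L$. If $L\le2\lambda^{-K/3}$, the bracket is at most $C/L$, and (11) gives (8). Choosing $L=\lceil\lambda^{-K/3}\rceil$ and using $\lambda\ge1/2$ gives (9).

If the blocks are independent, take $m=1$ instead. Subadditivity, (10) and (4) give

$$\ell(X,N)\le\sum_B\ell(X_B,N)\le2^w\sum_B\ell(U_B,N).$$

For $L\le2\lambda^{-K/5}$, the bracket in (12) is at most $C/L^2$. Choosing $L=\lceil\lambda^{-K/5}\rceil$ completes the proof. ∎

### C. Proof of Corollary 2(b)

Use single-site blocks and $m=L$. Write $\pi=\pi_{\{0\}}$, and now take $G=\{\pi\le L^{-3}\}$. The square-root term in Lemma 2 is then at most $1/L$. For $0<t\le1$, Markov's inequality and convexity give

$$\Pr(\zeta\notin G)\le L^{3t}\,\mathbb E\,\pi^t\le L^{3t}\big(p^{1+t}+(1-p)^{1+t}\big)^K\le L^{3t}e^{-Kp(1-p^t)}.$$

Put $r=p(1-p^t)/(1+3t)$ and $L=\lceil e^{rK}\rceil$. Then (11) yields $I_K\le CnK^{3/2}e^{-rK}$. With $t=(\log(1/p))^{-1/2}$, we have $r=(1-o(1))p$ as $p\to0$.

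For the converse, take independent $\mathrm{Ber}(p)$ sites. As noted in [1], $Y_s=0$ forces $X_s=0$. Therefore $I_K\ge n(1-p)^{K+1}\log\frac1{1-p}$, and the lower limit of $K_\delta(n,p)/\log n$ is at least $1/\log\frac1{1-p}$. ∎

### D. Proof of Corollary 3

If Alice's genome is uniform on $\{0,e_s\}$, Pinsker's inequality shows that the leakage is at least half the squared total variation distance in the definition of $K_0$. Hence $K^*\ge K_0$.

For the upper bound, assume that $K_0$ is finite. Take a mixture attaining it, normalized so that $\alpha_0=1$, and let $q$ be the pmf of its noise. Fix $s$. The function $\mu(z)=\min\{q(z),q(z+e_s)\}$ has mass at least $1/2$, and

$$q(z)\ge\tfrac12\mu(z)+\tfrac12\mu(z-e_s).$$

A sample from $q$ can thus be written as $\Omega+\zeta e_s$. On an event of probability at least $1/2$, $\zeta$ is a fair bit independent of $\Omega$, and otherwise $\zeta=0$. In particular, $\mathbb E\operatorname{Var}(\zeta\mid\Omega)\ge1/8$.

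Sections V-A and V-B use the noise genomes only through such decompositions. They therefore apply to $J$ independent pools with law $q$, with $w=1$ and with $3/4$ in place of $\lambda$. We obtain one mixture of $JK_0$ individuals that leaks at most $CnJ^{3/2}(3/4)^{J/3}$ under every distribution of Alice's genome. Take $J=\lceil C\log(n/\delta)\rceil$. ∎

## VI. Proof of Theorem 2

### A. The projection bound

We use the discrete Sobolev inequality, a standard consequence of the functional form of the Loomis–Whitney inequality [18]. For finitely supported $f:\mathbb Z^k\to\mathbb R$,

$$\|f\|_{k/(k-1)}\le\frac1{2k}\sum_{j=1}^k\|f-f(\cdot+e_j)\|_1,\tag{13}$$

where the left-hand side is $\|f\|_\infty$ if $k=1$. If $f\ge0$ has mass at most one, Hölder's inequality shows that the left-hand side is at least $\sum f^{1+1/k}$.

Let $V$ attain (2), put $k=k(V)$, and let $q$ be the pmf of $Z_\alpha$ modulo $V$. This variable is a function of the cosets of $Z_1,\dots,Z_K$. Merging atoms can only increase the sum of their $(1+1/k)$th powers, so $\sum q^{1+1/k}\ge\lambda^K$.

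Choose $x_0,\dots,x_k$ in the support of $P$ so that the vectors $g_j=\alpha_0(x_j-x_0)$, $j\in[k]$, are linearly independent modulo $V$. Apply (13) to the restriction of $q$ to each coset of the lattice they generate, and add the results. For some $j$,

$$\tfrac12\|q-q(\cdot+g_j)\|_1\ge\lambda^K.$$

Let $a$ and $b$ be the total variation distances from the law of $Y$ to its conditional laws given $X=x_0$ and $X=x_j$. Then $a+b\ge\lambda^K$. By Pinsker's inequality,

$$I(X;Y)\ge2P_{\min}(a^2+b^2)\ge P_{\min}\lambda^{2K}.$$

### B. The entropy bound

Assume $u>0$ and normalize $\alpha_0=1$. Let $S_m$ be a sum of $m$ independent genomes. Condition on the first $s-1$ sites of every summand. By Parseval's identity, the expected collision probability of the $s$th coordinate of $S_m$ is at most

$$\int_{-1/2}^{1/2}(1-4u\sin^2\pi t)^m\,dt\le\int_{\mathbb R}e^{-16mut^2}dt\le\frac1{2\sqrt{mu}}.$$

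Conditional entropy is at least minus the logarithm of the expected collision probability. The chain rule therefore gives $H(S_m)\ge\frac n2\log(4mu)$.

Since $S_m+\sigma W$ determines $S_m$, inequality (6) gives

$$m\,I(X;Y^\sigma)\ge\frac n2\log(4mu)-H(Z_\alpha).$$

Put $M=e^{2H(Z_\alpha)/n}$ and $m=\lceil M/u\rceil\le5M/(4u)$. The right-hand side is at least $n\log2$, so $I(X;Y^\sigma)\ge nu/(2M)$.

An integer variable of variance $s^2$ has entropy at most $\frac12\log\big(2\pi e(s^2+1/12)\big)$. If $\alpha_1=\dots=\alpha_K$, this gives $M\le2\pi e(K/4+1/12)\le6K$. ∎

## VII. Proof of Theorem 3

For the lower bounds, we plant a real number in each genome so that a linear statistic reads it very accurately. The following lemmas are proved in the Appendix. Let $\beta=309/310$.

**Lemma 3.** *For every $b\ge1$ and every finitely valued $\Theta\in[0,100]$, there are bits $X_0,\dots,X_{b-1}$, jointly distributed with $\Theta$, such that $\mathbb E\operatorname{Var}(X_s\mid X_t,\ t<s)\ge1/12$ for all $s$ and*

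$$\Big|\Theta-\sum_{s=0}^{b-1}\beta^s(2X_s-1)\Big|\le102\,\beta^b.$$

Large proportions could amplify the error in this approximation. The second lemma shows that the lab can remove them.

**Lemma 4.** *Let $\alpha_0=1$ and $0\le\sigma\le1$. There are real numbers $a_i$ with $|a_i|\le8(8K)^K$ such that $Y'=X+\sum_{i=1}^Ka_iZ_i+\sigma W$ is a function of $Y^\sigma$.*

Put $A=1+8K(8K)^K$, so that $\log A\le CK\log K$. Suppose that a segment of $b$ sites is generated by Lemma 3. Let $\Theta_0$ be Alice's planted value, and let $\Theta_1,\dots,\Theta_K$ be those of the noise individuals. The lab can compute

$$R=\sum_{s=0}^{b-1}\beta^s\Big(2Y'_s-1-\sum_ia_i-\sigma\Big)=\Theta_0+\sum_{i=1}^Ka_i\Theta_i+E+\sigma\sum_{s=0}^{b-1}\beta^s(2W_s-1),\tag{14}$$

where $|E|\le102A\beta^b$.

### A. The lower bound for exact readout

Take $b=n$ and $\sigma=0$. Let $M$ be a prime between $\frac12\beta^{-n/(4K)}$ and $\beta^{-n/(4K)}$. By the Bose–Chowla theorem [19], there are $M$ integers in $[M^{2K}]$ whose sums of $2K$ terms are distinct up to the order of the terms. Put $\epsilon=M^{-2K}\ge\beta^{n/2}$, and let $\Theta$ be $\epsilon$ times a uniform element of this set.

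For $n\ge CK\log K$ we have $|E|\le\epsilon/4$. Let $F$ be $\sum_{i\ge1}a_i\Theta_i$ rounded to the nearest multiple of $\epsilon$. Then $\Theta_0+F$ is a multiple of $\epsilon$ within $3\epsilon/4$ of $R$, so it has at most two possible values given $R$. By data processing,

$$I(X;Y)\ge I(\Theta_0;R)\ge\ell(\Theta_0,F)-\log2.$$

A sum of $2K$ independent copies of $\Theta$ has entropy at least $2K\log M-\log(2K)!$, while $H(F)\le K\log M$. Inequality (6) with $m=2K$ and $N=0$ now gives

$$I(X;Y)\ge\tfrac12\log M-\log(4K)\ge cn/K.$$

### B. The lower bound for noisy readout

Let $b$ be the least integer with $102A\beta^b\le1$, so that $b\le CK\log K$. Form $\lfloor n/b\rfloor$ independent segments, and fill any remaining sites with independent fair bits. In each segment plant $\Theta=100\,\xi$, where $\xi\sim\mathrm{Ber}(1/(10K))$.

With probability at least $0.9$, all noise individuals have $\xi_i=0$ in a given segment. The last term in (14) has mean zero and variance at most $1/(3(1-\beta^2))\le104$. By Chebyshev's inequality, the test $\hat\xi=\mathbf 1\{R>50\}$ errs with probability at most $0.1+104/49^2<0.15$ under either value of $\xi_0$.

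Thus $\Pr(\hat\xi=1\mid\xi_0=1)\ge0.85$ and $\Pr(\hat\xi=1)\le0.25$. By Pinsker's inequality,

$$I(\xi_0;\hat\xi)\ge\frac{2(0.6)^2}{10K}\ge\frac1{20K}.\tag{15}$$

Leakage adds over independent segments, so $I_K^\sigma\ge\lfloor n/b\rfloor/(20K)$.

### C. The upper bound for noisy readout

Let $k=\lfloor K/2\rfloor$, $M=\lceil K^2/\sigma\rceil$, $J=\lfloor2uk/\log M\rfloor$ and $L=M^J$. If $J=0$, then $uK\le C\log(K/\sigma)$ and the claim follows from (7). Otherwise $J\ge uk/\log M$.

Let $F=\sum_{i=1}^ka_iZ_i$, with the $a_i$ independent and uniform on $[L]$. Two distinct binary words have the same weighted sum with probability at most $1/L$. Given the earlier sites of all $k$ individuals, the expected collision probability of $F_s$ is therefore at most $1/L+(1-2u)^k\le2/L$. By the chain rule, we can fix the $a_i$ so that $H(F)\ge n\log(L/2)$.

Put $\phi(j)=h(F+M^jW)$. Then $\phi(0)=H(F)$ and $\phi(J)\le n\log((k+1)L)$. Hence some $0\le j<J$ satisfies

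$$\phi(j+1)-\phi(j)\le n\log(2k+2)/J.$$

Give these $k$ individuals the weights $\sigma M^{-j}a_i$. Give Alice and all the other individuals weight one.

Let $N=\sigma M^{-j}F+\sigma W$, and let $U$ be uniform on $\sigma\{0,\dots,M-1\}^n$. Since $U+\sigma W$ has the law of $\sigma MW$, we have $\ell(U,N)=\phi(j+1)-\phi(j)$. For a sum $S_k$ of $k$ genomes, we also have

$$\ell(S_k,U+\sigma W)\le n\log\Big(1+\frac k{\sigma M}\Big)\le\frac nK.$$

Applying (3), (5) and (4),

$$I(X;Y^\sigma)\le\frac{\ell(S_k,N)}k\le\frac{\ell(S_k,U+\sigma W)+\ell(U,N)}k\le\frac nk\Big[\frac1K+\frac{\log(2k+2)\log M}{uk}\Big].$$

This proves (c). ∎

## VIII. Discussion

### A. Assumptions on the Sequencing Model

We retain the assumptions of [1] that each read covers one site, that individuals are independent, and that proportions are set exactly. Our upper bounds for the exact model also bound the leakage of reads sampled from $Y$, by data processing.

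Theorems 1 and 2(a) extend to diploid genotypes in $\{0,1,2\}$, with the same proofs and different constants. The populations in Theorem 3 depend on $n$ and $K$. They mark the limit of what the one-sided assumption can guarantee, and are not meant as biological models.

### B. Privacy with a Utility Constraint

To keep recovery feasible, [1] proposes requiring Alice's share $\alpha_0/\sum_{i=0}^K\alpha_i$ to be at least $\kappa$. Fix $v>0$ and let $\kappa$ be small. Apply Theorem 1 with

$$w=1,\qquad K=\lceil3v^{-1}\log(1/\kappa)\rceil,\qquad L=\lfloor1/(7K\kappa)\rfloor.$$

The constraint is met. Up to powers of $\log(1/\kappa)$, the leakage per site is at most $\kappa$ in general and at most $\kappa^2$ for independent sites. With logarithmically many noise individuals, this loss from dependence cannot be avoided.

**Proposition 1.** *Let $0<\kappa\le1$ and $t=\lfloor1/\kappa\rfloor+1$. For every $n$ and $K$, there is a population with $v\ge1/9$ for which every mixture giving Alice a share of at least $\kappa$ has $I(X;Y)\ge\lfloor n/(3t)\rfloor/(20K)$.*

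*Proof:* Use independent segments of length $b=3t$, with fair bits at any remaining sites. In each segment draw $\xi\sim\mathrm{Ber}(1/(10K))$ and put $j=(1+\xi)t$. Then draw a uniform word among those of Hamming weight $j$ or $j+1$.

Given $\xi$, a site is conditionally fair when the other sites have weight $j$. This has probability $2(j+1)(b-j)/(b(b+1))\ge4/9$, so $v\ge1/9$.

Normalize $\alpha_0=1$. The sum of $Y$ over a segment, minus $t\sum_{i\ge0}\alpha_i$, equals $t\sum_{i\ge0}\alpha_i\xi_i+E$ with $0\le E\le1/\kappa<t$. Thresholding at $t$ recovers $\xi_0$ whenever all other $\xi_i$ vanish. Hence (15) applies to each segment. ∎

### C. Concluding Remarks

A few noise individuals suffice to hide a correlated genome whose sites cannot be imputed too accurately. The price is dilution. With logarithmically many noise individuals, Proposition 1 shows that Alice's share may have to be about $1/n$, up to logarithmic factors. The results are therefore fundamental limits, and do not by themselves give a practical protocol.

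We have not determined the exact exponent in Corollary 1. It is not a fixed multiple of $\log(1/\lambda)$. For one site, the results of [1] show that the ratio is $1$ at frequency $1/2$, and at most $1/2+o(1)$ as the frequency tends to zero. The best constant in Corollary 2(a) and the logarithmic factors in Theorem 3 also remain open.

## Appendix: Auxiliary Lemmas

### A. Proof of Lemma 2

Translate $\mathcal X_B$ so that it contains zero, and identify the lattice generated by $\Delta_B$ with $\mathbb Z^d$. Neither operation changes the leakage. There are finitely many possible supports, so all constants below depend only on $w$.

For fixed $\alpha$, let $q(y)=\Pr(\zeta\in G,\ \sum_i\alpha_i\zeta_i=y)$, and let $\rho$ be the pmf of $DU_B$. On the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$,

$$\hat\rho(\theta)=\big(\mathbb E\cos2\pi\langle\theta,D(T_B-T_B')\rangle\big)^m\in[0,1].$$

Let $\varphi(t)=\mathbb E\,e^{2\pi i t\alpha_1}$, and let $\|t\|$ be the distance from $t$ to $\mathbb Z$. Then $|\varphi(t)|\le\min\{1,(2L\|t\|)^{-6}\}$. Consequently,

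$$\int_{\mathbb T}|\varphi(t)|\,dt\le\frac CL,\qquad\int_{\mathbb T}\|t\|^4|\varphi(t)|\,dt\le\frac C{L^5}.\tag{16}$$

By Parseval's identity and the independence of the weights,

$$\mathbb E_\alpha\|q*\rho-q\|_2^2\le\mathbb E\Big[\mathbf 1\{\zeta,\zeta'\in G\}\int_{\mathbb T^d}(1-\hat\rho(\theta))^2\prod_{i=1}^K\big|\varphi(\langle\theta,\zeta_i-\zeta_i'\rangle)\big|\,d\theta\Big].$$

Fix $\zeta$ and $\zeta'$. Let $V$ be the span of the differences $\zeta_i-\zeta_i'$, and choose a basis $g_1,\dots,g_j$ of $V$ from among them. Bound all other factors in the product by one. Put $t_l=\langle\theta,g_l\rangle$. The map $\theta\mapsto(t_1,\dots,t_j)$ is a surjective homomorphism onto $\mathbb T^j$, so the $t_l$ are independent and uniform.

If $j<d$, then $V\in\mathcal V_B$ and $\zeta\equiv_V\zeta'$. By (16), the integral is at most $C_wL^{-j}=C_wL^{k(V)-d}$.

If $j=d$, every value of $D(T_B-T_B')$ is an integer combination of $g_1,\dots,g_d$ with bounded coefficients. Using $1-x^m\le m(1-x)$, we obtain

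$$1-\hat\rho(\theta)\le C_w\,m\sum_l\|t_l\|^2.$$

By (16), the integral is at most $C_wm^2L^{-d-4}$. Combining the two cases,

$$\mathbb E_\alpha\|q*\rho-q\|_2^2\le\frac{C_w}{L^d}\Big[\frac{m^2}{L^4}+\sum_{V\in\mathcal V_B}L^{k(V)}\Pr(\zeta\in G,\ \zeta\equiv_V\zeta')\Big].$$

Put $S=\sum_i\alpha_i\zeta_i$. Since $m\le L$, both $S$ and $S+DU_B$ lie in a box with $M\le(C_wKL)^d$ points. Let $\tau$ be their total variation distance for fixed $\alpha$. By Cauchy–Schwarz,

$$\tau\le\Pr(\zeta\notin G)+\sqrt M\,\|q*\rho-q\|_2.$$

Thus $\mathbb E_\alpha\tau$ is at most $C_wK^{w/2}$ times the bracket in the statement of the lemma.

Finally, a maximal coupling and Fano's inequality give

$$\ell(DU_B,S)=H(S+DU_B)-H(S)\le\tau\log M+\tau\log(e/\tau)\le\tau\log(ML^2)+L^{-2}.$$

The last step uses $x\log(e/x)\le1$ with $x=\tau L^2$. Since $\log(ML^2)\le C_w\log(2KL)$, taking expectations proves the lemma. ∎

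### B. Proof of Lemma 3

Choose $J$ uniformly from $\{0,1,2\}$, independently of $\Theta$. Set $r_0=\Theta$ and $r_{s+1}=(r_s-x_s)/\beta$, where $x_s\in\{-1,1\}$ is chosen as follows. If $s\equiv J\pmod3$, it is a fresh fair sign. Otherwise it is the sign of $r_s$, with $\operatorname{sign}0=1$. Put $X_s=(x_s+1)/2$.

Given $J$, $\Theta$ and the preceding bits, site $s$ is fair whenever $s\equiv J\pmod 3$. This has probability $1/3$, which gives the variance bound.

Suppose that $|r_s|\le M$ with $2\le M\le102$. Since $1/\beta=1+1/309$, a fair step gives $|r_{s+1}|\le M+4/3$, and any other step gives $|r_{s+1}|\le M-2/3$. Every three consecutive steps contain exactly one fair step. By induction, $|r_s|\le100$ when $3$ divides $s$, and $|r_s|\le102$ for all $s$. The claim follows from

$$\Theta-\sum_{s<b}\beta^sx_s=\beta^br_b.\qquad∎$$

### C. Proof of Lemma 4

Start with $a_i=\alpha_i$ and put $Q=8K$. Suppose that $M=\max_i|a_i|$ exceeds $8Q^K$. By Dirichlet's simultaneous approximation theorem, there are integers $1\le t\le Q^K$ and $b_1,\dots,b_K$ with $|ta_i/M-b_i|\le1/Q$ for all $i$.

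Put $\mu=M/t>8$ and $a_i'=a_i-\mu b_i$. Then $|a_i'|\le\mu/Q\le M/8$. Each coordinate of $X+\sum_ia_i'Z_i+\sigma W$ has absolute value at most $2+\mu/8<\mu/2$. It is also congruent modulo $\mu$ to the same coordinate of $X+\sum_ia_iZ_i+\sigma W$, and is therefore determined by it.

Replace $a$ by $a'$ and repeat. Each step divides the largest weight by at least eight, so the required bound is reached after finitely many steps. ∎
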